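# Linear relaxations of the edge-weighted k-clique problem with a finite gap need $n^{k-o(1)}$ inequalities, for fixed $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study linear programming bounds for the minimum of a quadratic 0-1 function with non-negative coefficients under the constraint $\sum_{1\le i\le n}x_i=k$. A relaxation may use any additional variables, equations and real coefficients, but it is chosen before the objective. For fixed $k\ge3$, we prove that a relaxation whose bound is positive whenever the optimum is positive has $\Omega(n^k/\log^{2k}n)$ inequalities. Listing the feasible points gives an exact formulation with $\binom nk$ inequalities, so the exponent is optimal. More generally, for fixed $3\le j\le k$, the size needed to give a positive bound on all graphs without a stable set of $j$ nodes is $n^j$ up to a polylogarithmic factor. The method also shows that, for fixed $k\ge3$ and over every field, the smallest monotone span program detecting a $k$-clique has size $\Theta(n^k)$.

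**Key words:** Boolean quadric polytope, cardinality constraint, extended formulation, integrality gap, monotone span program.

## 1. Introduction and notations.

Let $N=\{1,\dots,n\}$ and let a weight $c_e\ge0$ be given for each pair $e$ of nodes. The edge-weighted clique problem asks for $k$ nodes spanning the least total weight. With a variable $y_e$ for each product, it becomes

$$\min\Big\{\sum_e c_ey_e:\ (x,y)\in QP_{n,k}\Big\},$$

$$QP_{n,k}=\mathrm{Conv}\Big\{(x,y):\ x\in\{0,1\}^n,\ \sum_i x_i=k,\ y_{\{i,l\}}=x_ix_l\Big\}.$$

A.Faye and Q.Trinh [6] showed that $QP_{n,k}$ is a face of the Boolean quadric polytope of M.Padberg [17]. They described it completely for $k=2$ and $k=n-2$, where it is a simplex, and found several families of facets for the other values. They judged these families by the relative error, called GAP, of the resulting lower bound. In their experiments GAP was small when $n-k$ was small, and tended to be poor when many weights were zero. They suggested trying other inequalities and other polytopes. We ask how large any linear model must be before it guarantees anything at all about GAP.

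A *relaxation* of $QP_{n,k}$ is a system of linear equations and inequalities, in $x$, $y$ and any further variables, such that each vertex of $QP_{n,k}$ extends to a solution. Its *size* is its number of inequalities. It has a *finite gap* if, for some $\gamma>0$, its bound is at least $\gamma$ times the optimum for all non-negative weights. The number $\gamma$ may depend on $n$ in any way.

**Theorem.1.1.** Fix $3\le j\le k$. There is $\kappa>0$ such that the following holds for all large $n$.

i) For every relaxation of $QP_{n,k}$ of size at most $\kappa\,n^j/\log^{2j}n$, there are a graph $G$ on $N$ with no stable set of $j$ nodes and a solution of the relaxation with $y_e=0$ for every edge $e$ of $G$.

ii) There is a relaxation of size $\binom nj$ whose solutions satisfy $\sum_{e\in G}y_e\ge \frac{k(k-1)}{j(j-1)}$ for every graph $G$ with no stable set of $j$ nodes.

For $j=k$, guaranteeing a GAP below 100% therefore costs as much as listing all the feasible points, up to a polylogarithmic factor. For $k$ much larger than $j$, the lower bound holds although a fixed proportion of the pairs in every $k$-set are edges.

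Lower bounds for exact formulations of the Boolean quadric polytope are due to S.Fiorini et al. [7], and J.Gajarský et al. [8] derived parameterized bounds for stable sets of size $k$. Approximate formulations are treated by S.O.Chan et al. [4], P.Kothari et al. [13, 12] and N.Pelleriti, S.Pokutta [19]. These bounds deteriorate as the certified value tends to zero, so they do not exclude a finite gap.

The case of an arbitrarily small value is the problem of monotone linear programs, raised by M.de Oliveira Oliveira, P.Pudlák [16] and by P.Hrubeš [9]. F.Part [18] gives a recent account. K.Sheshadri [22] obtains exponential bounds in a related model where the bit length of the coefficients is charged. Our concern is the exact exponent, with no condition on the coefficients.

Monotone linear programs simulate both monotone circuits and real monotone span programs [16]. For circuits detecting a $k$-clique, the exponent $k$ was found by A.Razborov [21], whose bound $\Omega(n^k/\log^{2k}n)$ was sharpened by N.Alon, R.Boppana [1]. For span programs, the best bounds we know of are $\Omega(n^5)$ for $k=6$, by A.Beimel et al. [3], and $n^{\Omega(k)}$, by the lifting method of T.Pitassi, R.Robere [20]. Theorem.5.1 gives the exact order $n^k$.

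Our graphs come from a random colouring of the nodes by local solutions of contradictory systems in the style of G.Tseitin [23]. As in [21, 4, 13], non-negative functions are split into pieces which fix a few coordinates and are spread over the others. The main new point is to make certain linear forms vanish exactly on all these pieces, even when their number is close to $n^j$.

We use the following notations.

- $j$ and $k$ are fixed, $[k]=\{1,\dots,k\}$, and $\Sigma$ is a set of $q\ge2$ colours. A *constant* depends only on $j,k,q$.
- A *box* is a product $B=B_1\times\dots\times B_k$ of pairwise disjoint finite sets, its *sides*. The elements of the sides are *nodes*.
- For $T\subseteq[k]$ and $a\in B$, the set $\{b\in B:b_T=a_T\}$ is a *cylinder* of *type* $T$ and *order* $|T|$. Its *children* are the cylinders obtained by fixing one more coordinate.
- $\mathbf 1_E$ is the indicator function of $E$, $f(E)=\sum_{a\in E}f(a)$ and $\langle f,g\rangle=\sum_af(a)g(a)$.
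- A *colouring* $\chi$ maps the nodes to $\Sigma$. It gives each point $a$ a colour vector $\chi(a)\in\Sigma^k$.
- $H_j$ is the span of the functions $\psi_1(\sigma_1)\cdots\psi_k(\sigma_k)$ on $\Sigma^k$ in which at least $j$ factors have sum zero over $\Sigma$.
- For a linear space $V$ of functions on a box, $VH_j(\chi)$ is the span of the functions $f\cdot(\psi\circ\chi)$ with $f\in V$ and $\psi\in H_j$.

Section 2 lists three standard tools. Section 3 shows that $VH_j(\chi)$ stays away from the constant function when $V$ has small dimension. Section 4 builds the graphs and proves Theorem.1.1. Section 5 treats span programs, non-negative rank and the case of small $n-k$.

## 2. General results used in the proofs.

a) Fixed points [10].
Let $X$ be a non-empty compact convex set in a Euclidean space. Let $\Phi$ assign to each point of $X$ a non-empty convex subset of $X$, and suppose that its graph is closed. Then $z\in\Phi(z)$ for some $z$.

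b) Functions of independent colours [15, chapters 8 and 10].
A real function $F$ of finitely many independent uniform colours has an orthogonal decomposition $F=\sum_SF^{=S}$, which is linear in $F$. The term $F^{=S}$ depends only on the variables in $S$ and has mean zero in each of them. It vanishes if $F$ does not depend on some variable of $S$. For $L>2$, the general hypercontractivity theorem gives

$$(\mathbb E|F|^L)^{2/L}\le\sum_S(qL)^{|S|}\,\mathbb E\big[(F^{=S})^2\big].$$

c) Bounded differences [14].
If changing the variable $v$ changes $F$ by at most $d_v$, then for $u>0$

$$\Pr[F\le\mathbb EF-u]\le\exp\Big(-2u^2\Big/\sum_vd_v^2\Big).$$

## 3. Some properties of small spaces of functions on a box.

With two colours, $VH_k(\chi)$ is $V$ multiplied by one sign pattern, and a dimension count is enough. This is in substance the rank argument of [20]. With more colours it is a sum of several multiples of $V$, between which there may be cancellations with arbitrarily large coefficients. We control these cancellations one coordinate at a time.

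Two settings are handled together.

- In the *Euclidean* setting, the field is $\mathbb F=\mathbb R$ and $\|f\|=\langle f,f\rangle^{1/2}$.
- In the *discrete* setting, $\mathbb F$ is any field, and $\|f\|$ is $0$ if $f=0$ and $1$ otherwise.

In both we write $\|f\|_E=\|f\mathbf 1_E\|$.

### 3.1. Adding one node to a box.

The first lemma says that if $f$ is small on a box, then on an adjacent slab it is close to a space of low dimension. This space depends only on a random sub-box fixed in advance. The estimate (1) below is the symmetry argument used for leverage scores in [5].

**Lemma.3.1.** Let $V$ be a space of functions on $Y=Y_1\times\dots\times Y_d$. Let $S^0$ be the product of independent uniform $t$-subsets $S_i^0\subseteq Y_i$, where $t\ge1$. To $S^0$ and each $u\in Y_1-S_1^0$ one can attach a space $W_u$ of functions supported on $Y(u)=\{u\}\times Y_2\times\dots\times Y_d$ so that:

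i) $\mathbb E\sum_u\dim W_u\le5\,|Y|\,t^{-d}\dim V$;

ii) for every $f\in V$ and every box $S$ with $S^0\subseteq S\subseteq Y$, some $g\in W_u$ satisfies

$$\|f-g\|_{\{u\}\times S_2\times\dots\times S_d}\le\|f\|_S .$$

Proof. For each box $B\subseteq Y$, fix a projector $P_B$ of $\mathbb F^B$ onto the restriction $V|_B$. In the Euclidean setting take the orthogonal projector, and let $\ell_B(b)$ be its diagonal entry at $b$. In the discrete setting choose $\dim V|_B$ points whose values determine the elements of $V|_B$. Let $P_B$ be interpolation from these points, and let $\ell_B$ be their integer-valued indicator. In both cases $\ell_B\ge0$ and $\ell_B(B)\le\dim V$.

For $b\in Y$, put $S^0(b)=\prod_i(S_i^0\cup\{b_i\})$ and $\ell(b)=\ell_{S^0(b)}(b)$. Let $b$ be uniform and independent of $S^0$. Given $S^0(b)=B$, the point $b$ is uniform in $B$, and $|B|\ge t^d$. Hence

$$\mathbb E\,\ell(Y)\le|Y|\,t^{-d}\dim V.\tag{1}$$

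Fix $S^0$ and $u$. Let $\Lambda$ be the matrix whose row $b\in Y(u)$ is row $b$ of $P_{S^0(b)}$, extended by zeros. Write $\Lambda=(\Lambda_0,\Lambda_1)$, where the columns of $\Lambda_0$ lie in $S_1^0\times Y_2\times\dots\times Y_d$ and those of $\Lambda_1$ lie in $Y(u)$. For $f\in V$ we have $\Lambda f=f|_{Y(u)}$.

Partition $Y(u)$ into *blocks* according to the value of $S^0(b)$. Row $b$ involves only the block of $b$ and points $b'$ with $S^0(b')\subsetneq S^0(b)$. So $\Lambda_1$ is block triangular.

For a block $\beta$, let $\Lambda_\beta$ be the diagonal block and let $F_\beta=\ker(I-\Lambda_\beta)$. In the Euclidean setting $\Lambda_\beta$ is symmetric and positive semidefinite, with trace $\ell(\beta)$. In the discrete setting it is idempotent, with rank $\ell(\beta)$. In both cases

$$\mathbb F^\beta=\mathrm{Im}(I-\Lambda_\beta)\oplus F_\beta,\qquad\dim F_\beta\le\ell(\beta).\tag{2}$$

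Let $F=\bigoplus_\beta F_\beta$.

Given $f$ and $S$, let $v=f\mathbf 1_{S_1^0\times S_2\times\dots\times S_d}$. We construct $f'$ on $Y(u)$, equal to $f$ on $\{u\}\times S_2\times\dots\times S_d$, such that

$$f'-\Lambda_1f'-\Lambda_0v\in F.\tag{3}$$

The set $\{u\}\times S_2\times\dots\times S_d$ is a union of blocks. Its rows involve only points of $(S_1^0\cup\{u\})\times S_2\times\dots\times S_d$, so the left side of (3) vanishes on it. The other blocks are filled in triangular order, which is possible by (2).

In the discrete setting, let $W_u=\{g:(I-\Lambda_1)g\in F\}$. By triangularity the kernel of $I-\Lambda_1$ has dimension at most $\dim F$. So $\dim W_u\le2\ell(Y(u))$. If $\|f\|_S=0$, then $v=0$ and $g=f'$ satisfies ii). Otherwise $g=0$ does.

In the Euclidean setting, row $b$ of $\Lambda$ has squared norm $\ell(b)$. Hence at most $4\ell(Y(u))$ singular values of $\Lambda$ exceed $1/2$. Write $\Lambda=(\Gamma_0,\Gamma_1)+\Xi$, where $(\Gamma_0,\Gamma_1)$ has operator norm at most $1/2$ and $\Xi$ has rank at most $4\ell(Y(u))$. Let

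$$W_u=(I-\Gamma_1)^{-1}(F+\mathrm{Im}\,\Xi).$$

Then $\dim W_u\le5\ell(Y(u))$. By (3), the function $g=f'-(I-\Gamma_1)^{-1}\Gamma_0v$ lies in $W_u$, and $\|f'-g\|\le\|v\|\le\|f\|_S$.

In both settings i) follows from (1). ∎

### 3.2. One relation valid on several boxes.

Let $B$ be a box whose sides have $s\ge4qk^2$ nodes, and let $t=\lfloor s/(4qk^2)\rfloor$. In each side $B_i$, independently, choose uniformly at random disjoint $t$-sets $S_i^{l,\tau}$, for $1\le l\le k^2$ and $\tau\in\Sigma$. The sets with index $l$ form *layer* $l$. Put $S_i^\tau=\bigcup_lS_i^{l,\tau}$, and let $A$ be the box of the nodes in no layer. For $a\in A$, let

$$X_a=\prod_i\Big(\{a_i\}\cup\bigcup_\tau S_i^\tau\Big).$$

**Lemma.3.2.** There is a constant $K$ with the following property. For every space $V$ of functions on $B$, there is a set $Z\subseteq A$, determined by the layers, with $\mathbb E|Z|\le K\dim V$. For each $a\in A-Z$ there is a function $\phi_a$, determined by the layers and supported on $X_a$, with $\phi_a(a)=1$, $\|\phi_a\|\le K$ and

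$$\sum_{b\in\prod_i(S_i^{\tau_i}\cup\{a_i\})}\phi_a(b)f(b)=0\qquad\text{for all }f\in V,\ \tau\in\Sigma^k.\tag{4}$$

Proof. Let $Y^l$ be the box left after deleting the nodes of layers $1,\dots,l$. Thus $Y^0=B$ and $Y^{k^2}=A$. We define spaces $V_l$ of functions on $Y^l$, starting from $V_0=V$.

For a cylinder $C$ of $Y^{l-1}$ of type $T\ne[k]$, let $V_{l-1}[C]$ consist of the functions in $V_{l-1}$ supported on $C$. For each $i\notin T$ and each $\tau\in\Sigma^{[k]-T}$, apply Lemma.3.1 inside $C$ to $V_{l-1}[C]$. Take $i$ as the first coordinate and $\prod_{i'\notin T}S_{i'}^{l,\tau_{i'}}$ as $S^0$. Add all the resulting spaces $W_u$ to $V_{l-1}$, and restrict the sum to $Y^l$. This gives $V_l$.

Cylinders of one type are disjoint, so the dimensions of their spaces $V_{l-1}[C]$ add up to at most $\dim V_{l-1}$. Also $s/t\le8qk^2$. Given the earlier layers, Lemma.3.1 i) therefore bounds $\mathbb E\dim V_l$ by a constant times $\dim V_{l-1}$. Put

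$$Z=\{a\in A:\mathbf 1_{\{a\}}\in V_{k^2}\}.$$

Then $|Z|\le\dim V_{k^2}$, which gives the bound on $\mathbb E|Z|$.

Fix $a\in A-Z$. For $T\subseteq[k]$ and $\tau\in\Sigma^{[k]-T}$, let

$$B_{T,\tau}=\{a_T\}\times\prod_{i\notin T}(S_i^{\tau_i}\cup\{a_i\}).$$

Consider a function $h=\sum_{\tau\in\Sigma^k}f_\tau\mathbf 1_{B_{\emptyset,\tau}}$ with all $f_\tau\in V$, and put $\varepsilon=\|h\|_{X_a-\{a\}}$. We claim that for $w=0,\dots,k$ we can write, on $X_a\cap Y^{wk}$,

$$h=\sum_{|T|=w}\ \sum_\tau f_{T,\tau}\mathbf 1_{B_{T,\tau}}+e_w,\qquad\|e_w\|\le K_w\varepsilon.\tag{5}$$

Here $K_w$ is a constant, and $f_{T,\tau}\in V_{wk}$ is supported on the cylinder $b_T=a_T$. For $w=0$ this holds with $e_0=0$.

Assume (5) for some $w<k$, and take one term $f=f_{T,\tau}$. Consider the box

$$S=\Big(\{a_T\}\times\prod_{i\notin T}S_i^{\tau_i}\Big)\cap Y^{wk}.$$

Every other term of the double sum vanishes on $S$. Indeed, another set $T'$ of size $w$ fixes $b_i=a_i$ for some $i\notin T$, and another $\tau'$ uses a different colour in some coordinate. Since $a\notin S$, we get $\|f\|_S\le(1+K_w)\varepsilon$.

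Choose $i\notin T$. The box $S$ contains the sub-box of layer $wk+1$ with colours $\tau$. Lemma.3.1 ii), with $u=a_i$, gives a function $g_i$ supported where $b_T=a_T$ and $b_i=a_i$. Add $a_i$ to side $i$ of $S$. On the enlarged box, $f-g_i$ has norm at most $2\|f\|_S$. Now delete layer $wk+1$. The restrictions of $g_i$ and $f-g_i$ lie in $V_{wk+1}$, and both are still supported where $b_T=a_T$.

Repeat this step for $f-g_i$, with the enlarged box, another coordinate outside $T$ and the next layer. After $k-w$ steps all coordinates outside $T$ have been treated. On $Y^{(w+1)k}$ we then have

$$\Big\|f-\sum_{i\notin T}g_i\Big\|_{B_{T,\tau}}\le2^k(1+K_w)\varepsilon .$$

Each $g_i\mathbf 1_{B_{T,\tau}}$ is a term of the required form for the set $T\cup\{i\}$. Doing this for all terms and collecting gives (5) for $w+1$.

For $w=k$, the only term is a function of $V_{k^2}$ supported on $\{a\}$. It is zero because $a\notin Z$. Thus

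$$\|h\|_{\{a\}}\le K_k\|h\|_{X_a-\{a\}}$$

for every $h$ of the above form. So $h|_{X_a-\{a\}}\mapsto-h(a)$ is a well defined linear form, of norm at most $K_k$ in the Euclidean setting. Represent it by a function $\phi_a$ on $X_a-\{a\}$, of least norm in that setting, and put $\phi_a(a)=1$. Then $\langle\phi_a,h\rangle=0$ for all these $h$, which is (4). ∎

### 3.3. Property of the space $VH_j(\chi)$.

**Proposition.3.1.** There are constants $s_0$, $c\in(0,1)$ and $\delta\in(0,c/2)$ with the following property. Let $B$ be a box whose sides have $s\ge s_0$ nodes, and let $V\subseteq\mathbb F^B$ have dimension at most $\delta s^j$.

i) If $q\ne0$ in $\mathbb F$ and $D:\Sigma^k\to\mathbb F$ has a non-zero sum, then $D\circ\chi\notin VH_j(\chi)$ for some colouring $\chi$.

ii) If $\mathbb F=\mathbb R$ and $\chi$ is a uniform random colouring, then $\mathbb E\big[\mathrm{dist}(\mathbf 1_B,VH_j(\chi))^2\big]\ge c\,s^k$.

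Proof. Let $V^+$ be spanned by the functions $f\mathbf 1_C$, where $f\in V$ and $C$ is a cylinder of order $k-j$. Then $\dim V^+\le2^k\delta s^k$.

Suppose that a product $\psi$ has zero-sum factors at the $j$ coordinates outside $T$. On a cylinder of type $T$, each factor $\psi_i$ with $i\in T$ is evaluated at a single colour. It can be replaced there by a zero-sum function with the same value at this colour. Hence $VH_j(\chi)\subseteq V^+H_k(\chi)$. Apply Lemma.3.2 to $V^+$, with $\delta$ so small that $\mathbb E|Z|\le\frac12(s/2)^k$.

Let $\chi$ be any colouring that gives the colour $\tau$ to the nodes of each $S_i^\tau$. For $a\in A-Z$ define

$$\rho_a(b)=\phi_a(b)\prod_{i:\,b_i\ne a_i}\Big(\mathbf 1[\chi(b_i)=\chi(a_i)]-\frac1q\Big).\tag{6}$$

We check that $\rho_a$ is orthogonal to $V^+H_k(\chi)$. Let $\psi_1,\dots,\psi_k$ have sum zero, and put

$$\alpha_{i,\tau}=\big(\mathbf 1[\tau=\chi(a_i)]-1/q\big)\psi_i(\tau).$$

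Then $\sum_\tau\alpha_{i,\tau}=\psi_i(\chi(a_i))$. Therefore, for $b\in X_a$,

$$\rho_a(b)\prod_i\psi_i(\chi(b_i))=\phi_a(b)\prod_i\sum_\tau\alpha_{i,\tau}\mathbf 1_{S_i^\tau\cup\{a_i\}}(b_i).$$

By (4), the right side is orthogonal to $V^+$.

For i), use the discrete setting. Since $|A|\ge(s/2)^k$, we can choose the layers and a point $a\in A-Z$. Fix the colours of all nodes except $a_1,\dots,a_k$, as prescribed on the layers. Sum $\langle\rho_a,D\circ\chi\rangle$ over the $q^k$ values of $\chi(a)$. If $b_i\ne a_i$, then $\chi(a_i)$ enters the contribution of $b$ only through a factor of (6), and this factor sums to zero. So the total is $\sum_\sigma D(\sigma)\ne0$. One of these colourings therefore has $D\circ\chi\notin VH_j(\chi)$.

For ii), generate $\chi$ by ordering each side at random and giving independent uniform colours to the positions. For large $s$, with probability at least $1/2$, each colour occurs at least $k^2t$ times among the first $\lfloor s/2\rfloor$ positions of each side. Condition on such colours for these positions. Take as $S_i^{l,\tau}$ the nodes in the $l$-th group of $t$ positions of colour $\tau$. The layers then have the distribution required in Lemma.3.2.

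Let $A'\subseteq A$ be the box formed by the last $\lceil s/2\rceil$ positions. Given the orderings, its nodes have independent uniform colours. Put

$$\nu=\sum_{a\in A'-Z}\rho_a .$$

The factors in (6) have mean zero over these colours, so $\langle\rho_a,\mathbf 1_B\rangle$ has mean $1$.

If $a_i\ne a_i'$ and $b\in X_a\cap X_{a'}$, then $b_i$ belongs to a layer. The colour $\chi(a_i)$ then enters $\rho_a(b)\rho_{a'}(b)$ through a single factor of mean zero. So $\langle\rho_a,\rho_{a'}\rangle$ has mean $0$ for $a\ne a'$. It follows that

$$\mathbb E\langle\nu,\mathbf 1_B\rangle\ge\tfrac12(s/2)^k,\qquad\mathbb E\|\nu\|^2\le K^2s^k.$$

Since $\nu$ is orthogonal to $VH_j(\chi)$, we have $\langle\nu,\mathbf 1_B\rangle\le\|\nu\|\,\mathrm{dist}(\mathbf 1_B,VH_j(\chi))$. The Cauchy-Schwarz inequality gives ii) with $c=1/(8\cdot4^kK^2)$, allowing for the conditioning. Finally decrease $\delta$ so that $\delta<c/2$. ∎

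## 4. Small relaxations of $QP_{n,k}$.

Let $m=\lfloor n/k\rfloor$. Choose disjoint sets $N_1,\dots,N_k\subseteq N$ of $m$ nodes, and let $\Omega=N_1\times\dots\times N_k$. Each point of $\Omega$ is a $k$-set, and so defines a vertex of $QP_{n,k}$.

### 4.1. The family of graphs.

Let $p\in\{2,3\}$. A colour for side $i$ is a family of residues $\sigma^U_{il}$ modulo $p$. It is indexed by the $j$-subsets $U$ of $[k]$ containing $i$ and by $l\in U-\{i\}$, and it satisfies

$$\sum_{l\in U-\{i\}}\sigma^U_{il}=\mathbf 1[i=\min U]\qquad\text{for each such }U.\tag{7}$$

Each side has $q=p^{(j-2)\binom{k-1}{j-1}}$ colours, which we identify with $\Sigma$. Colours for sides $i$ and $l$ are *compatible* if $\sigma^U_{il}+\sigma^U_{li}=0$ for all $U\supseteq\{i,l\}$. A vector $\sigma_T$ is compatible if all its pairs are. Given a colouring, a cylinder is compatible if the colours of its fixed nodes are.

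No vector $\sigma_U$ with $|U|=j$ is compatible, since summing (7) over $i\in U$ would give $0=1$.

For a colouring $\chi$, define a graph $G_\chi$ on $N$. Two nodes are non-adjacent if they lie in different sides of $\Omega$ and have compatible colours. All other pairs are edges. By the preceding remark, $G_\chi$ has no stable set of $j$ nodes.

**Lemma.4.1.** Let $\mathbb F$ be a field in which $p\ne0$. There is a function $D:\Sigma^k\to\mathbb F$ of mean $1$ with the following properties, for $|T|<j$.

i) If $\sigma_T$ is compatible, the mean of $D$ over the extensions of $\sigma_T$ is a power of $p$ with non-negative exponent.

ii) If $\sigma_T$ is not compatible, some $\psi\in H_j$ agrees with $D$ on all extensions of $\sigma_T$.

Proof. Put $\beta=p^{\binom{k-2}{j-2}}$. For $|T|<j$, let

$$D_T(\sigma)=\beta^{\binom{|T|}2}\,\mathbf 1[\sigma_T\text{ is compatible}].$$

Let $|T|\le j-2$ and $i\notin T$. In each equation (7) for side $i$, compatibility with $\sigma_T$ prescribes at most $j-2$ of the $j-1$ residues. So exactly a fraction $\beta^{-|T|}$ of the colours for side $i$ are compatible with all the colours in $\sigma_T$. Thus the mean of $D_{T\cup\{i\}}$ over $\sigma_i$ is $D_T$. Define

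$$D=\sum_{|T|<j}\ \sum_{T'\subseteq T}(-1)^{|T-T'|}D_{T'}.$$

The inner sum depends only on $\sigma_T$ and has mean zero in each coordinate of $T$. By Möbius inversion, for $|T|<j$ the mean of $D$ over the extensions of $\sigma_T$ is $D_T$. This gives i), and also the mean $1$.

Suppose that $\sigma_T$ is not compatible. Then $D(\sigma_T,\cdot)$ has mean zero whenever fewer than $j-|T|$ further coordinates are fixed. Split the functions of each coordinate into constants and zero-sum functions. It follows that $D(\sigma_T,\cdot)$ is a combination of products with at least $j-|T|$ zero-sum factors. Multiply it by zero-sum functions $\psi_i$, $i\in T$, with $\psi_i(\sigma_i)=1$. This gives $\psi$. ∎

In the rest of section 4 we take $p=2$ and $\mathbb F=\mathbb R$.

### 4.2. Splitting a non-negative function.

Let $0<\theta<1$. A function $g\ge0$ on $\Omega$ is *$(\theta,\varepsilon)$-spread with core $C$* if it is supported on the cylinder $C$ and $g(C')\le\theta g(C)+\varepsilon$ for every child $C'$ of $C$. A *chain of length $u$* is a sequence of cylinders $\Omega=C_0,C_1,\dots,C_u$, each a child of the previous one.

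The next lemma is a continuous form of the sunflower decomposition used in [21].

**Lemma.4.2.** Let $\varepsilon>0$. Each $f\ge0$ on $\Omega$ can be written as a sum of non-negative *pieces*, one for each chain of length $u\le j$, with the following properties.

- Each piece is supported on the last cylinder $C_u$ of its chain, and depends continuously on $f$.
- If $u<j$, the piece is $(\theta,\varepsilon)$-spread with core $C_u$.
- At most $2(2k/\theta)^j$ pieces are non-zero.

Proof. We describe one step, for a function $f\ge0$ supported on a cylinder $C$ of order less than $j$. Let $P(f)$ be the polytope of the $(\theta,\varepsilon)$-spread functions with core $C$ lying between $0$ and $f$. Let $g$ be the point of $P(f)$ nearest to $f$.

The map $f\mapsto P(f)$ has a closed graph. It is also lower semicontinuous. Indeed, let $f_\nu\to f$, $g'\in P(f)$ and $0<\alpha<1$. The function $\alpha g'$ satisfies the inequalities for the children strictly, so $\min(\alpha g',f_\nu)\in P(f_\nu)$ for large $\nu$. Hence the unique nearest point $g$ is continuous in $f$.

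For a child $C'$, put

$$w_{C'}=\max\big(0,\ 2g(C')-\theta g(C)-\varepsilon\big).$$

If $w_{C'}>0$ then $g(C')>\theta g(C)/2$. So at most $2k/\theta$ of these numbers are positive.

If $g(a)<f(a)$, then the inequality of some child containing $a$ is tight, since otherwise $g(a)$ could be increased. For this child $w_{C'}\ge\varepsilon$. Therefore $f=g+\sum_{C'}f_{C'}$, where

$$f_{C'}(a)=(f(a)-g(a))\,\frac{w_{C'}\mathbf 1_{C'}(a)}{\max\big(\varepsilon,\sum_{C''\ni a}w_{C''}\big)}.$$

These functions are continuous in $f$, and at most $2k/\theta$ of them are non-zero. Start from $C=\Omega$, keep $g$ as a piece, and repeat the step on each $f_{C'}$. The functions reached at order $j$ are kept as they are. ∎

### 4.3. Choice of weights.

Some points of $\Omega$ cannot be used, either because they carry a piece with a chain of length $j$, or because the average in Proposition.3.1 gives no control at them. Removing them would change the pieces and create new such points. A fixed point argument avoids this circle.

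In this part $B$ is a uniform random sub-box of $\Omega$ with sides of $s$ nodes, and $\chi$ is a uniform random colouring. A *system* $\mu$ consists of a real function $\mu_{B,\chi}$ on $B$ for each $B$ and $\chi$, depending only on the colours of the nodes of $B$. We put

$$\zeta_\mu(a)=\mathbb E\big[(\mu_{B,\chi}(a)-1)^2\ \big|\ a\in B\big].$$

**Lemma.4.3.** Let $f_1,\dots,f_r\ge0$ on $\Omega$ and let $s_0\le s\le m$. Suppose that $R=2r(2k/\theta)^j\le\delta s^j$. Then there are a probability vector $\omega$ on $\Omega$ and a system $\mu$ such that:

i) each $\omega f_i$ is a sum of $(\theta,0)$-spread pieces with cores of order less than $j$, and there are at most $R$ non-zero pieces in all;

ii) $\sum_{a\in B}\mu_{B,\chi}(a)\,g(a)\,\psi(\chi(a))=0$ for all $B$ and $\chi$, all pieces $g$ and all $\psi\in H_j$;

iii) $\zeta_\mu(a)\le1-c/2$ whenever $\omega(a)>0$;

iv) $\mu_{B,\chi}$ is unchanged when a permutation of $\Sigma$ is applied to the colours of one side.

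Proof. Fix $\varepsilon>0$. Let $\Delta$ be the simplex of probability vectors on $\Omega$. Let $\mathcal M$ be the set of systems for which the mean of $\zeta_\mu$ over $\Omega$ is at most $1-c$. This mean equals $s^{-k}\,\mathbb E\|\mu_{B,\chi}-\mathbf 1_B\|^2$, so $\mathcal M$ is a Euclidean ball.

For $\omega\in\Delta$, split each $\omega f_i$ by Lemma.4.2. Let $\Phi(\omega)$ be the set of systems in $\mathcal M$ satisfying ii) for all these pieces. It is convex, and $\Phi$ has a closed graph because the pieces are continuous.

The set $\Phi(\omega)$ is not empty. Indeed, let $V$ be the span of the pieces restricted to $B$, so that $\dim V\le R$. Take for $\mu_{B,\chi}$ the projection of $\mathbf 1_B$ on the orthogonal complement of $VH_j(\chi)$. Then

$$\|\mu_{B,\chi}-\mathbf 1_B\|^2=s^k-\mathrm{dist}(\mathbf 1_B,VH_j(\chi))^2,$$

so $\mu\in\mathcal M$ by Proposition.3.1.

Let $\pi_\omega$ be the sum of the pieces with chains of length $j$, and put

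$$\xi_{\omega,\mu}(a)=\pi_\omega(a)+\max\big(0,\ \zeta_\mu(a)-1+c/2\big).$$

This is continuous in $(\omega,\mu)$. The first term is non-zero on at most $Rm^{k-j}<(c/2)m^k$ points. For $\mu\in\mathcal M$, Markov's inequality shows that the second is non-zero on at most $(1-c/2)m^k$ points. So the minimum of $\xi_{\omega,\mu}$ is always $0$.

Let $\Psi(\omega,\mu)$ be the set of probability vectors supported on the zeros of $\xi_{\omega,\mu}$. It is non-empty and convex, and $\Psi$ has a closed graph. By 2.a), the map $(\omega,\mu)\mapsto\Psi(\omega,\mu)\times\Phi(\omega)$ has a fixed point in $\Delta\times\mathcal M$.

At this point ii) and iii) hold, and $\pi_\omega$ vanishes on the support of $\omega$. Since $0\le\pi_\omega\le\omega\sum_if_i$, we have $\pi_\omega=0$.

Now let $\varepsilon\to0$ along a sequence on which $\omega$, $\mu$ and all the pieces converge. The limit satisfies i), ii) and iii). Finally, average $\mu$ over all permutations of the colours in each side. This preserves ii), because $H_j$ is invariant. It preserves iii) by convexity, and it gives iv). ∎

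### 4.4. A solution of value zero.

**Proposition.4.1.** There is a constant $\kappa'>0$ such that the following holds for large $m$. Let $f_1,\dots,f_r$ be non-negative functions on $\Omega$, with $r\le\kappa'm^j/\log^{2j}m$. Then there are a colouring $\chi$ and a function $\lambda:\Omega\to\mathbb R$ such that:

i) $\lambda(\Omega)=1$;

ii) $\langle\lambda,f_i\rangle\ge0$ for all $i$;

iii) $\lambda(C)=0$ for every incompatible cylinder $C$ of order 2.

Proof. Add $\mathbf 1_\Omega$ and the $\binom k2m^2$ indicators of the cylinders of order 2 to the list of functions. Let $M=\max|D|$ and

$$L=\lceil(k+1)\ln m\rceil,\qquad\theta=\frac{c^2}{512M^2kL},\qquad\eta=\frac c{16M},\qquad s=\Big\lfloor\frac{\eta^2m}{9qL}\Big\rfloor .$$

The quantity $\delta s^j(\theta/2k)^j$ is of order $m^j/\log^{2j}m$. Since $j\ge3$, Lemma.4.3 applies to the enlarged list when $\kappa'$ is small and $m$ is large. From now on we discard the zero pieces. Put

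$$\bar\mu_\chi(a)=\mathbb E_B[\mu_{B,\chi}(a)\mid a\in B],\qquad w(a)=\mathbb E_\chi\,\bar\mu_\chi(a).$$

For a piece $g$, put

$$\Theta_\chi(g)=\sum_ag(a)\,\bar\mu_\chi(a)\,D(\chi(a)).$$

*Pieces with an incompatible core.* On such a core, $D\circ\chi$ agrees with $\psi\circ\chi$ for some $\psi\in H_j$, by Lemma.4.1. All points have the same probability of lying in $B$. Averaging Lemma.4.3 ii) over $B$ therefore gives, for every $\chi$,

$$\Theta_\chi(g)=0\qquad\text{if the core of }g\text{ is incompatible.}\tag{8}$$

*Concentration of $\bar\mu_\chi$.* Fix $a$ with $\omega(a)>0$. By Lemma.4.3 iii), $|w(a)-1|\le\sqrt{1-c/2}$. Hence $c/4\le w(a)\le2$.

By Lemma.4.3 iv), the joint distribution of the numbers $\mu_{B,\chi}(a)$ does not depend on $\chi(a)$. So we may condition on $\chi(a)$. Let $B$ be uniform among the sub-boxes containing $a$. View $F_B=\mu_{B,\chi}(a)-1$ and $F=\mathbb E_BF_B$ as functions of the colours of the other nodes.

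For a set $S$ of these nodes, $F_B^{=S}=0$ unless all of them are nodes of $B$. This event has probability at most $(s/m)^{|S|}$. By the Cauchy-Schwarz inequality,

$$\mathbb E\big[(F^{=S})^2\big]\le(s/m)^{|S|}\,\mathbb E_B\,\mathbb E\big[(F_B^{=S})^2\big].$$

Apply 2.b) to $F-\mathbb EF$. Since $qLs/m\le\eta^2/9<1$, we obtain

$$\big(\mathbb E|\bar\mu_\chi(a)-w(a)|^L\big)^{2/L}\le\frac{qLs}m\,\zeta_\mu(a)\le\frac{\eta^2}9 .$$

Thus $|\bar\mu_\chi(a)-w(a)|>\eta$ has probability at most $3^{-L}\le m^{-k-1}$. With probability at least $1-1/m$,

$$|\bar\mu_\chi(a)-w(a)|\le\eta\qquad\text{on the whole support of }\omega.\tag{9}$$

*Pieces with a compatible core.* Let $g$ be a piece with core $C$, and condition on compatible colours for the fixed nodes of $C$. By Lemma.4.1 i), the sum $\sum_ag(a)w(a)D(\chi(a))$ has mean at least $(c/4)g(C)$.

A node $v$ in a side not fixed by $C$ determines a child $C_v$. Changing its colour changes the sum by at most $d_v=4Mg(C_v)$. Since $g$ is spread,

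$$\sum_vd_v^2\le16M^2k\,\theta\,g(C)^2 .$$

By 2.c), the sum is below $(c/8)g(C)$ with probability at most $e^{-L}\le m^{-k-1}$. There are at most $m^k$ pieces. Combining this with (9), with probability at least $1-2/m$ we have

$$\Theta_\chi(g)\ge\Big(\frac c8-\eta M\Big)g(C)>0\qquad\text{for every piece with a compatible core.}\tag{10}$$

*Choice of $\chi$.* Fix one piece of $\omega\mathbf 1_\Omega$. Its core has order less than $j$, so it is compatible with probability at least $q^{-k}$. For $m>2q^k$, some colouring $\chi$ makes this core compatible and satisfies (10). Put

$$\lambda=\omega\cdot\bar\mu_\chi\cdot(D\circ\chi).$$

For each function $f$ of the enlarged list, $\langle\lambda,f\rangle$ is the sum of $\Theta_\chi(g)$ over the pieces of $\omega f$. By (8) and (10) it is non-negative, and it is positive for $f=\mathbf 1_\Omega$.

Let $C$ be an incompatible cylinder of order 2. Since $\theta<1$, a piece cannot be supported on a single child of its core. So the core of each piece of $\omega\mathbf 1_C$ fixes both nodes of $C$, and is incompatible. By (8), $\lambda(C)=0$. It remains to divide $\lambda$ by $\lambda(\Omega)$. ∎

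**Proof of Theorem.1.1: lower bound.** Consider a relaxation of size $r\le\kappa n^j/\log^{2j}n$. For each $a\in\Omega$, choose a solution $z(a)$ extending the vertex defined by $a$. Let $f_i(a)\ge0$ be the slack of the $i$-th inequality at $z(a)$. If $\kappa$ is small enough, Proposition.4.1 gives $\chi$ and $\lambda$. Put

$$z=\sum_a\lambda(a)z(a).$$

As an affine combination of solutions, $z$ satisfies all the equations. Its slacks are the numbers $\langle\lambda,f_i\rangle\ge0$. So $z$ is a solution.

Let $e$ be an edge of $G_\chi$. Either no point of $\Omega$ contains $e$, or those containing it form an incompatible cylinder of order 2. In both cases $y_e=0$ at $z$. ∎

**Proof of Theorem.1.1: upper bound.** Introduce a variable $u_S\ge0$ for each $j$-subset $S$ of $N$, with the equations

$$\sum_Su_S=\binom kj,\qquad\sum_{S\ni i}u_S=\binom{k-1}{j-1}x_i,\qquad\sum_{S\supseteq e}u_S=\binom{k-2}{j-2}y_e .$$

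A vertex extends to a solution by $u_S=\prod_{i\in S}x_i$. If every $S$ contains an edge of $G$, then

$$\sum_{e\in G}y_e\ge\binom kj\Big/\binom{k-2}{j-2}=\frac{k(k-1)}{j(j-1)}.\qquad∎$$

**Remark.4.1.** The construction also applies to positive weights. Give weight $W>1$ to the edges of $G_\chi$ and weight $1$ to the other pairs. The solution $z$ satisfies $\sum_ey_e=\binom k2$, so the relaxation gives at most the trivial bound $\binom k2$. The optimum is at least $W$.

## 5. Connection with some related models.

### 5.1. Connection with monotone span programs.

A monotone span program [11] for graphs on $N$ consists of a target vector $v_0$ and vectors $v_1,\dots,v_r$ over a field $\mathbb F$, each labelled by a pair of nodes. Its size is $r$. It accepts a graph if $v_0$ is spanned by the vectors labelled by its edges.

**Theorem.5.1.** Fix $3\le j\le k$. Over every field, the least size of a monotone span program that accepts all graphs with a $k$-clique and rejects all graphs without a $j$-clique is $\Theta(n^j)$. The constants do not depend on the field.

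Proof. For the upper bound, give each $j$-set $\binom j2$ vectors, labelled by its pairs. Let the vectors of each $j$-set sum to $v_0$, with no other relations. This program accepts exactly the graphs with a $j$-clique.

For the lower bound, choose $p\in\{2,3\}$ non-zero in $\mathbb F$. For each $a\in\Omega$ the clique on $a$ is accepted. So $v_0=\sum_if_i(a)v_i$, where $f_i(a)=0$ unless $a$ contains the label of $v_i$. Let $V$ be the span of $f_1,\dots,f_r$.

For every $\chi$, the complement of $G_\chi$ is rejected. So some linear form $\alpha$ has $\alpha(v_0)=1$ and vanishes on the vectors labelled by non-edges of $G_\chi$. This gives

$$\mathbf 1_\Omega=\sum_i\alpha(v_i)f_i,$$

where each non-zero term is supported on an incompatible cylinder of order 2. Multiplying by $D\circ\chi$ and using Lemma.4.1 ii), we find $D\circ\chi\in VH_j(\chi)$ for every $\chi$. The sum of $D$ is $q^k\ne0$. By Proposition.3.1 i), $r\ge\dim V>\delta m^j$ for large $n$. ∎

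### 5.2. Connection with the non-negative rank.

Let $M$ be the matrix with a row for each $k$-subset of $N$ and a column for each graph without a stable set of $j$ nodes. Its entry is the number of edges of the graph inside the subset. Let $J$ be the all-ones matrix. The non-negative rank of $M$ is at most $\binom n2$. P.Hrubeš [9] relates monotone linear programs to the non-negative rank of matrices $M-\varepsilon J$ for small $\varepsilon$.

**Consequence.5.1.** For fixed $3\le j\le k$ and every $0<\varepsilon\le1$, the non-negative rank of $M-\varepsilon J$ is $\Omega(n^j/\log^{2j}n)$, with a constant independent of $\varepsilon$.

Proof. Suppose that all columns are non-negative combinations of non-negative functions $f_1,\dots,f_r$, with $r$ as small as in Proposition.4.1. Restrict the rows to $\Omega$, and take $\chi$ and $\lambda$ from that proposition. The product of $\lambda$ with the column of $G_\chi$ is non-negative by ii), and equals $-\varepsilon$ by i) and iii). This is a contradiction. ∎

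### 5.3. Connection with the complementary polytope.

The polytopes $QP_{n,t}$ and $QP_{n,n-t}$ are affinely isomorphic [6], so their exact formulations have the same size. The isomorphism does not preserve non-negative objectives, and the two polytopes behave quite differently for finite gaps. The asymmetry goes in the direction observed in [6]. The construction below uses the colour-coding idea of [2].

**Proposition.5.1.** For fixed $t$ and $n\ge t+2$, the polytope $QP_{n,n-t}$ has a relaxation of size $O(n^2\log n)$ with a finite gap.

Proof. A graph with no vertex cover of at most $t$ nodes has a subgraph with the same property and fewer than $2^{t+1}$ edges. This follows by induction on $t$: keep one edge, and treat the two graphs obtained by deleting one of its ends.

Let $d=2^{t+2}$. A random choice gives $O(\log n)$ maps $h:N\to\{1,\dots,d\}$ such that each set of at most $d$ nodes is mapped injectively by one of them. For each $h$, introduce variables $u_{h,C}\ge0$, indexed by the sets $C\subseteq\{1,\dots,d\}$ with $|C|\le t$. Require

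$$\sum_Cu_{h,C}=1,\qquad y_e\ge\sum_{C:\,C\cap h(e)=\emptyset}u_{h,C}\quad\text{for every pair }e.$$

A vertex extends to a solution by putting weight 1 on $C=h(\{i:x_i=0\})$.

Given non-negative weights, let $w$ be the largest value such that the pairs of weight at least $w$ have no vertex cover of $t$ nodes. The optimum is at most $\binom n2w$. Among these pairs, take a subgraph $F$ with no such cover and at most $d$ nodes, and a map $h$ injective on it. Every $C$ misses the image of some edge of $F$, so $\sum_{e\in F}y_e\ge1$. Since all $y_e\ge0$, the bound is at least $w$. ∎

**Remark.5.1.** Theorem.1.1 does not carry over to semidefinite relaxations measured by their matrix order. Take the relaxation of the upper bound with $j=k$, and drop the inequalities $u_S\ge0$. For each pair $e$, arrange the variables $u_S$ with $S\supseteq e$ in a square matrix, padded with zeros, and require its operator norm to be at most $y_e$. These conditions hold at the vertices, and form a linear matrix inequality of order $O(n^{k/2+1})$. Some $u_S$ is at least $1/\binom nk$, and so is $y_e$ for every $e\subseteq S$. The gap is therefore finite.

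## 6. Conclusion.

For fixed $k\ge3$, a linear relaxation of $QP_{n,k}$ that guarantees any positive fraction of the optimum is as large as the list of vertices, up to a polylogarithmic factor. On graphs without a stable set of $j$ nodes, $3\le j\le k$, the exponent is exactly $j$. The same argument gives the exact order of growth of monotone span programs for cliques of fixed size, over every field.

These are worst-case results for relaxations fixed before the objective. They do not bound the running time of an algorithm that separates over an exponential family of inequalities, and our constants depend heavily on $k$. We leave open the true power of the logarithm, the case where $k$ grows with $n$, and the exact exponent for semidefinite relaxations.
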